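\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathsf{RR}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}

\title{Faster First- and Second-Order High Probability Guarantees\\ for Random Reshuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu and Li proved that random reshuffling ($\RR$) finds an $\eps$-stationary point of a smooth nonconvex sum of $n$ functions, with high probability, in $\tilde\cO(n\eps^{-2}+\sqrt n\,\eps^{-3})$ gradient evaluations. They asked whether saddle points can be avoided at the same cost. We strengthen their theorem and answer this question. First, under their assumption and for the unmodified method, we prove a bound that adapts to the modulus of continuity of the Hessian of the objective. It implies their bound, and it becomes $\cO(n\eps^{-2}+\eps^{-3})$ for locally averaged iterates when that Hessian is Lipschitz. Second, if the component Hessians are Lipschitz, one tiny perturbation per epoch makes most of these averages approximately \emph{second-order} stationary at the same, smaller, cost. This cost is optimal for constant step sizes in the range used by Yu and Li. The proofs rest on a sharper concentration property for $\RR$ and on a descent inequality for moving averages of its trajectory.
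\end{abstract}

\section{Introduction}

This paper concerns the finite-sum problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad n\ge2,
\end{equation}
with differentiable and possibly nonconvex components.

\textbf{Assumption.} Our standing assumption is that of Yu and Li \cite{YL}.

\begin{assumption}\label{as:smooth}
Each $f_i$ has a lower bound $\bar f_i$ and an $L$-Lipschitz gradient.
\end{assumption}

Let $\bar f=\inf f$ and $B=\frac{2L}{n}\sum_i(\bar f-\bar f_i)\ge0$. Since $\|\nabla f_i\|^2\le2L(f_i-\bar f_i)$, we have
\begin{equation}\label{eq:growth}
G(x)^2:=\frac1n\sum_{i=1}^n\|\nabla f_i(x)\|^2\le2L(f(x)-\bar f)+B.
\end{equation}
Fix an initial point $x_0$ and a positive $\Delta\ge f(x_0)-\bar f$, and put $\sigma^2=2L\Delta+B$. The accuracy $\eps$ lies in $(0,\sqrt{L\Delta}]$ and the failure probability $\delta$ in $(0,1)$. The letter $C$ denotes absolute constants that may change from line to line. Matrix norms are operator norms.

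To measure how quickly the curvature varies, define
\[
\omega_f(R)=\sup_{\|a\|\le R}\operatorname{Lip}\big(\nabla f(\cdot+a)-\nabla f(\cdot)\big)\le2L .
\]
For $f\in C^2$ this is the modulus of continuity of $\nabla^2f$. We call a radius $R$ \emph{admissible} if
\begin{equation}\label{eq:adm}
R\,\omega_f(R)\le\eps\qquad\text{and}\qquad \frac{\eps}{2L}\le R\le\Big(\frac{\eps^2\Delta}{L^3}\Big)^{1/4}.
\end{equation}
This imposes nothing on $f$, because $R=\eps/(2L)$ is always admissible. We fix an admissible $R$ and write $\gamma=\eps/R$ and $\rho=\eps/R^2$. Then
\begin{equation}\label{eq:scales}
\gamma^2=\rho\eps,\qquad \eps^2/\Delta\le\gamma\le2L,\qquad L^3\le\rho^2\Delta .
\end{equation}
The main example is the \emph{Lipschitz case}. Here $\nabla^2 f$ is Lipschitz with a constant $\rho$, enlarged if necessary so that $\rho\ge\sqrt{L^3/\Delta}$, and $\eps\le L^2/\rho$. The radius $R=\sqrt{\eps/\rho}$ is then admissible, and the two meanings of $\rho$ agree.

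\textbf{The random reshuffling method.} Let $\alpha>0$ be the step size and $\eta=n\alpha$. Epoch $t$ draws a fresh uniform permutation $\pi_t$ of $\{1,\dots,n\}$ and computes
\begin{equation}\label{eq:RR}
x_t^0=x_t,\qquad x_t^k=x_t^{k-1}-\alpha\nabla f_{\pi_t^k}(x_t^{k-1})\quad(1\le k\le n),\qquad x_{t+1}=x_t^n+\xi_t .
\end{equation}
The vector $\xi_t$ is drawn independently and uniformly from the centered ball of radius $\nu\ge0$. The choice $\nu=0$ is ordinary $\RR$, and we need $\nu>0$ only to escape saddle points. For a window of $W$ epochs, the local averages are
\[
\bar x_t=\frac1{Wn}\sum_{j=0}^{W-1}\sum_{k=0}^{n-1}x_{t+j}^k .
\]
They do not affect the iteration. Returning $\bar x_t$ for an index $t$ drawn in advance takes one extra vector of memory.

\textbf{Motivations.} The main result of Yu and Li \cite[Theorem 3.3]{YL} states that, with probability $1-\delta$, $\RR$ achieves $\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2\le\eps^2$ with
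\begin{equation}\label{eq:YL}
nT=\cO\big(n\sigma^2\eps^{-2}+\sqrt n\,\sigma^3\eps^{-3}\log(8nT/\delta)\big).
\end{equation}
Their proof treats the entire fluctuation of the iterates within an epoch as a gradient error. Much of this fluctuation cancels wherever $\nabla f$ is nearly affine, which suggests a faster rate. Moreover, a small gradient does not exclude a saddle point. Their concluding section asks for a tight bound for avoiding saddle points, and expects it to have the order of \eqref{eq:YL}.

\subsection{Our Results}

In this summary we regard $L$, $\Delta$, $\sigma$, $\delta$ and the Hessian regularity constants as fixed.

\textbf{High probability complexity guarantee.} Under Assumption~\ref{as:smooth} alone, ordinary $\RR$ achieves $\frac1T\sum_{t<T}\|\nabla f(\bar x_t)\|\le C\eps$ with
\[
\cO\big(n\eps^{-2}+\eps^{-3}+\sqrt n\,R^{-1}\eps^{-2}\big)
\]
gradient evaluations (Theorem~\ref{thm:first}). The criterion of \cite{YL}, which involves no averaging of iterates, is met at an additional cost $\cO(n^{2/3}\eps^{-8/3})$. The choice $R=\eps/(2L)$ gives \eqref{eq:YL} with no logarithm in the $\eps^{-3}$ term. A H\"older Hessian with exponent $\beta\in(0,1]$ allows $R\asymp\eps^{1/(1+\beta)}$. In the Lipschitz case the cost is $\cO(n\eps^{-2}+\eps^{-3})$. For $n\le\eps^{-2}$ this improves \eqref{eq:YL} by a factor of order $\min\{\sqrt n,1/(\sqrt n\,\eps)\}$.

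\textbf{Second-order guarantee.} Suppose that the component Hessians are $\rho$-Lipschitz and $\nu>0$. With the same $\cO(n\eps^{-2}+\eps^{-3})$ evaluations, most indices $t$ satisfy
\[
\|\nabla f(\bar x_t)\|\le C\eps,\qquad \nabla^2f(\bar x_t)\succeq-\tilde\cO(\sqrt{\rho\eps})\,I
\]
with high probability (Theorem~\ref{thm:second}). The dimension and $1/\nu$ enter only through a logarithm in the curvature tolerance. The cost cannot be improved for constant step sizes $\alpha\le1/(4nL)$, whatever the window length (Proposition~\ref{prop:lower}).

Two estimates drive these results. The first compares each stochastic gradient with the full gradient at the \emph{current inner iterate}. The accumulated difference obeys a bound that is smaller by a factor $\sqrt n$ than the usual bound on the epoch error (Theorem~\ref{thm:conc}). The second is a deterministic descent inequality that tolerates fluctuations of size $R$ instead of $\eps/L$ (Lemma~\ref{lem:energy}).

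\subsection{Prior Arts}

\textbf{Complexity guarantees for nonconvex problems.} The bound $\cO(n\eps^{-2}+\sqrt n\,\eps^{-3})$ in expectation is due to Mishchenko, Khaled and Richt\'arik \cite{MKR} and Nguyen et al.\ \cite{Nguyen}, and its high probability form is due to \cite{YL}. The recent survey \cite{survey} lists this as the best known rate and records no lower bound specific to nonconvex $\RR$. Koloskova et al.\ \cite{KDSJ} treat arbitrary orders and larger steps by cutting the trajectory into chunks of fixed length. Their $\eps^{-3}$ term for shuffled orders carries a factor $n$.

\textbf{Second-order smoothness.} Hessian regularity is known to accelerate $\RR$ on strongly convex problems \cite{GOP,HS,Li}, and \cite{GOP} also uses iterate averaging. The closest work is that of J.~Li \cite{Li}, who assumes a H\"older Hessian only for the average $f$ and bounds the \emph{mean} of the epoch error by expanding around centered partial sums. We use that expansion in part (b) of Theorem~\ref{thm:first}. The results of \cite{Li} hold in expectation and require strong convexity.

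\textbf{Saddle point avoidance.} The first arXiv version of \cite{YL} gave a second-order guarantee for a perturbed variant of $\RR$. The current version omits it and leaves a bound of order \eqref{eq:YL} open. Qiu et al.\ \cite{QMMZ} prove asymptotic avoidance for $\RR$, and Beneventano \cite{Ben} studies escape caused by its drift. Our escape lemma adapts the coupling and volume argument of Jin et al.\ \cite{Jin}. The idea of averaging a localized stretch of the trajectory comes from Fang, Lin and Zhang \cite{FLZ}, who obtain $\tilde\cO(\eps^{-3.5})$ for SGD with independent samples. Our bound is smaller than theirs when $n\ll\eps^{-3/2}$. Variance-reduced methods can be faster than $\RR$; see, e.g., \cite{Zhou}.

\textbf{Stability arguments.} Couplings that exchange two entries of the permutation were used for $\RR$ by Nagaraj, Jain and Netrapalli \cite{NJN}. Lemma~\ref{lem:signs} follows the idea of the second moment bound of Feldman and Vondr\'ak \cite{FV} for stable algorithms. Lemma~\ref{lem:perm} is a weighted form of Maurey's martingale argument \cite{Maurey}.

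\section{Concentration Property for Random Reshuffling}

We begin with two elementary inequalities.

\begin{lemma}[weighted bounded differences]\label{lem:perm}
Let $\pi$ be a uniform permutation and $w_1,\dots,w_n\ge0$. Suppose that $Z(\pi)$ changes by at most $w_i+w_j$ when the labels $i$ and $j$ are exchanged. Then $\PP[Z\ge\E Z+s]\le\exp(-s^2/(8\sum_iw_i^2))$ for $s>0$.
\end{lemma}

\begin{proof}
Relabel so that $w_1\ge\dots\ge w_n$, and reveal the positions of the labels $1,2,\dots$ in turn. Given the positions of the labels below $i$, the conditional laws for two possible positions of $i$ are coupled by exchanging $i$ with a label $j>i$. The $i$th martingale difference is therefore at most $2w_i$ in absolute value, and Azuma's inequality applies.
\end{proof}

\begin{lemma}[signed sums with stable coefficients]\label{lem:signs}
Let $s$ be uniform on $\{\pm1\}^m$ and let $a_1,\dots,a_m$ be $\R^d$-valued functions of $s$. Suppose that flipping $s_e$ changes each of these functions by at most $2\beta_e$. Then
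\[
\E\Big\|\sum_es_ea_e\Big\|^2\le2\sum_e\E\|a_e\|^2+4\Big(\sum_e\beta_e\Big)^2 .
\]
\end{lemma}

\begin{proof}
Let $\bar a_e$ be the average of $a_e$ over $s_e$, so that $\|\sum_es_e(a_e-\bar a_e)\|\le\sum_e\beta_e$. Take $e\ne e'$ and fix all other signs. We can write $\bar a_e=p+s_{e'}p'$ and $\bar a_{e'}=q+s_eq'$ with $\|p'\|\le\beta_{e'}$ and $\|q'\|\le\beta_e$. The average of $s_es_{e'}\langle\bar a_e,\bar a_{e'}\rangle$ is then $\langle p',q'\rangle\le\beta_e\beta_{e'}$. Hence $\E\|\sum_es_e\bar a_e\|^2\le\sum_e\E\|a_e\|^2+(\sum_e\beta_e)^2$, and the claim follows.
\end{proof}

\textbf{Concentration of the stochastic gradient errors.} Consider one epoch started at a fixed point $x$, and drop the index $t$. Put $G=G(x)$ and
\[
u_i=\nabla f_i(x)-\nabla f(x),\qquad \phi_i(y)=\nabla f_i(y)-\nabla f(y)-u_i .
\]
Then $\sum_iu_i=0$, $\sum_i\|u_i\|^2\le nG^2$ and $\sum_i\phi_i\equiv0$. The maps $\phi_i$ and $\phi_i-\phi_j$ are $2L$-Lipschitz and vanish at $x$. With
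\[
\zeta^k=\alpha\sum_{p\le k}u_{\pi^p},\qquad \psi^k=\frac1n\sum_{p\le k}\phi_{\pi^p}(x^{p-1}),
\]
the inner iterates satisfy
\begin{equation}\label{eq:decomp}
x^k=x-\alpha\sum_{p\le k}\nabla f(x^{p-1})-\zeta^k-\eta\psi^k,\qquad \zeta^0=\zeta^n=0 .
\end{equation}
We measure the terms by
\[
N=\max_k\|\zeta^k\|,\qquad X=\Big(\|\psi^n\|^2+\frac1n\sum_{k=1}^n\|\psi^k\|^2\Big)^{1/2},\qquad D=\max_k\|x^k-x\| .
\]
Assume $\eta L\le1/5$. Smoothness gives $\|x^k-x+\zeta^k\|\le\eta\|\nabla f(x)\|+\eta LD$. Also $N\le\eta G$ and $\|\nabla f(x)\|\le G$. Thus, for every permutation,
\begin{equation}\label{eq:D}
D\le2(\eta\|\nabla f(x)\|+N)\le4\eta G,\qquad \|x^k-x+\zeta^k\|\le2\eta(\|\nabla f(x)\|+LN).
\end{equation}

\begin{theorem}[concentration of the errors along an epoch]\label{thm:conc}
Let Assumption~\ref{as:smooth} hold, let $\eta L\le1/5$, and let $r>0$ satisfy $r\ge\alpha\sqrt n\,G$. Then
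\begin{equation}\label{eq:conc}
\E X^2\le\frac{CL^2}{n}\big(r^2+\eta^2\|\nabla f(x)\|^2\big),\qquad \E\exp\Big(\frac{(X+LN)^2}{CL^2r^2}\Big)\le2 .
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1: Stability.} Put $w_i=\|u_i\|+G$, so that $\sum_iw_i^2\le4nG^2$ and $\sum_iw_i\le2nG$. Exchange the labels $i$ and $j$, and mark the new run by a tilde. At an unchanged position, the distance between the runs grows by a factor of at most $1+\alpha L$. At each of the two changed positions, it grows by at most $\alpha(\|u_i-u_j\|+LD+L\tilde D)\le\alpha(w_i+w_j)$. Hence
\begin{equation}\label{eq:stab}
\max_k\|x^k-\tilde x^k\|\le3\alpha(w_i+w_j).
\end{equation}

\textbf{Step 2: Second moment of $N$.} Since $\E\langle u_{\pi^1},u_{\pi^2}\rangle\le0$, we have $\E\|\zeta^k\|^2\le r^2$. The sequence $\zeta^k/(n-k)$, $k<n$, is a martingale, so Doob's inequality gives $\E\max_{k\le n/2}\|\zeta^k\|^2\le16r^2$. Reversing the permutation handles $k\ge n/2$. Therefore $\E N^2\le Cr^2$ and $\E D^2\le C(r^2+\eta^2\|\nabla f(x)\|^2)$.

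\textbf{Step 3: Second moment of $X$.} Fix $k$ and let $\iota_p=\mathbf 1\{p\le k\}$. Because $\sum_q\phi_{\pi^q}\equiv0$,
\[
n\psi^k=\frac1n\sum_{p<q}A_{pq},\qquad A_{pq}=\iota_p(\phi_{\pi^p}-\phi_{\pi^q})(x^{p-1})-\iota_q(\phi_{\pi^p}-\phi_{\pi^q})(x^{q-1}).
\]
Split the pairs $\{p,q\}$ into $n$ classes according to $p+q$ modulo $n$. Each class $\mathcal M$ consists of disjoint pairs.

Fix $\mathcal M$. Condition on the unordered pair of labels on each $e\in\mathcal M$, and on the labels at all uncovered positions. What remains are independent uniform signs $s_e$, where $s_e=1$ if the smaller label comes first. If $e$ carries the labels $i<j$, then $A_e=s_ea_e$, where $a_e$ is the expression for $A_e$ with the fixed map $\phi_i-\phi_j$ in place of $\phi_{\pi^p}-\phi_{\pi^q}$. We have $\|a_e\|\le4LD$. By \eqref{eq:stab}, flipping the sign of a pair with labels $i',j'$ changes every $a_e$ by at most $12L\alpha(w_{i'}+w_{j'})$. Applying Lemma~\ref{lem:signs} and removing the conditioning gives
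\[
\E\Big\|\sum_{e\in\mathcal M}A_e\Big\|^2\le CnL^2\,\E D^2+CL^2\alpha^2n^2G^2\le CnL^2\big(r^2+\eta^2\|\nabla f(x)\|^2\big).
\]
The vector $n\psi^k$ is the average of these $n$ sums, so it obeys the same bound. This proves the first claim.

\textbf{Step 4: Tails.} An exchange of $i$ and $j$ changes $N$ by at most $\alpha(w_i+w_j)$. By \eqref{eq:D} and \eqref{eq:stab}, it changes each $\psi^k$ by at most
\[
6L\alpha(w_i+w_j)+4L(D+\tilde D)/n\le CL\alpha(w_i+w_j).
\]
Lemma~\ref{lem:perm} applied to $Z=X+LN\ge0$ gives $\PP[Z\ge\E Z+s]\le\exp(-s^2/(CL^2r^2))$. Steps 2 and 3 give $\E Z\le CLr$, since $\eta\|\nabla f(x)\|\le\sqrt n\,r$. Integrating the tail proves the second claim.
\end{proof}

The descent analysis will charge each epoch the amount
\begin{equation}\label{eq:Y}
Y=X^2+(\gamma^2+L^2/n)N^2+\min\{\rho^2N^4,L^2N^2\}.
\end{equation}

\begin{corollary}[exponential moment of the epoch cost]\label{cor:Y}
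In the setting of Theorem~\ref{thm:conc}, suppose that $r\le\min\{R,\sqrt n\,\eps/L\}$. There is an absolute constant $C_0$ such that $\kappa=C_0L^2r^2\log(en)$ satisfies
\[
\kappa\log\E e^{Y/\kappa}\le C\Big(\eps^2+\frac{\eta^2L^2}{n}\|\nabla f(x)\|^2\Big).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:conc}, $\E N^4\le Cr^4$. Each of $\gamma^2r^2$, $\rho^2r^4$ and $L^2r^2/n$ is at most $\eps^2$, so $\E Y$ obeys the claimed bound. As $Y\le6(X+LN)^2$, we have $\E e^{Y/K}\le2$ with $K=CL^2r^2$. Take $\kappa=4K\log(en)$. On the event $Y>\kappa$,
\[
Ye^{Y/\kappa}\le4Ke^{Y/(2K)}\le4K(en)^{-2}e^{Y/K}.
\]
Using $e^y\le1+ye^y$, we get $\kappa\log\E e^{Y/\kappa}\le\E[Ye^{Y/\kappa}]\le e\,\E Y+2K/n$. Finally, $K/n\le C\eps^2$.
\end{proof}

\section{High Probability Complexity Guarantee for Random Reshuffling}

By \eqref{eq:decomp}, $\RR$ is gradient descent with a small error $\psi$ and a larger fluctuation $\zeta$ that returns to zero after each epoch. We first prove a descent property for paths of this form, and then apply it to $\RR$.

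In this section $\omega_f$ enters through a single inequality. For a bounded random vector $Z$ with $V=\E\|Z-\E Z\|^2$,
\begin{equation}\label{eq:jensen}
\|\E\nabla f(Z)-\nabla f(\E Z)\|\le\gamma\sqrt V+\rho V .
\end{equation}
Indeed, if $f\in C^2$, cutting a segment into pieces of length at most $R$ gives
\begin{equation}\label{eq:hess}
\|\nabla^2f(x)-\nabla^2f(y)\|\le\gamma+\rho\|x-y\|,
\end{equation}
and \eqref{eq:jensen} follows by expanding $\nabla f$ at $\E Z$. The general case follows by mollification, which does not increase $\omega_f$ and approximates $\nabla f$ uniformly.

\begin{lemma}[descent property for fluctuating paths]\label{lem:energy}
Let $z,\zeta:[0,S]\to\R^d$ be Lipschitz, with $\zeta(0)=\zeta(S)=0$ and
\begin{equation}\label{eq:ode}
\dot z=-\nabla f(z)-\dot\zeta+b\quad\text{almost everywhere}.
\end{equation}
Put $\Gamma=f(z(0))-\bar f+\Delta+\eps^2S+\int_0^S(\|b\|^2+\rho^2\|\zeta\|^4)$. Then, for $0\le a\le\min\{S,2/\gamma\}$,
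\[
f(z(S))-\bar f\le C\Gamma,\qquad \gamma^2\int_0^{S-a}\|z(s+a)-z(s)\|^2\,ds\le C\Gamma .
\]
\end{lemma}

\begin{proof}
We track $f$ along moving averages of $z$, using shorter windows where $z$ moves quickly. Assume $\bar f=0$. Outside $[0,S]$, extend $z$ by its endpoint values and set $\zeta=0$ and $b=\nabla f(z)$. Then \eqref{eq:ode} holds on $\R$. Let $\tau=1/(100L)$ and $S'=S+2\tau$. For an interval $I$, let $V(I)$ be the variance of $z(s)$ when $s$ is uniform on $I$.

\textbf{Step 1: The windows.} Call a compact interval $I$ \emph{fast} if $|I|\le1/\gamma$ and $\rho|I|\sqrt{V(I)}\ge1/8$. Fast intervals meet $[0,S]$, and their lengths are bounded away from zero because $z$ is bounded. We select them greedily, as in Vitali's covering lemma. Among the fast intervals disjoint from all earlier choices, choose one whose length is at most twice the infimum. The process ends with finitely many disjoint intervals $I_j$, and every fast $I$ meets some $I_j$ with $|I_j|\le2|I|$. Define
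\[
h(s)=\min\Big\{\frac1{8\gamma},\ \tau+\frac{|s|}4,\ \tau+\frac{|s-S|}4,\ \min_j\frac{|I_j|+\operatorname{dist}(s,I_j)}4\Big\},\qquad J_s=[s-h(s),s].
\]
The function $h$ is positive and $\frac14$-Lipschitz. If $J_s$ were fast, it would meet an $I_j$ with $|I_j|\le2h(s)$, giving $h(s)\le3h(s)/4$. So $J_s$ is not fast, and
\begin{equation}\label{eq:slow}
h(s)\big(\gamma+\rho\sqrt{V(J_s)}\big)\le1/4 .
\end{equation}

\textbf{Step 2: Descent of the averages.} Write $h=h(s)$. For $\theta\in(0,1]$, let $y_\theta(s)$ be the mean of $z$ on $[s-\theta h,s]$, and set
\[
v_\theta(s)=\frac{z(s)-z(s-\theta h)}h,\qquad U(s)=\int_0^1\|v_\theta(s)\|^2d\theta,\qquad \mathcal E=\int_\R U .
\]
We have $y_\theta(0)=z(0)$ and $y_\theta(S')=z(S)$. The function $U$ is bounded and vanishes outside $[0,S']$, so $\mathcal E<\infty$. Moreover $V(J_s)\le h^2U$ and $\theta(z-y_\theta)=h\int_0^\theta v_u\,du$. Differentiating in $s$ gives
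\begin{equation}\label{eq:ydot}
\theta\dot y_\theta=v_\theta+p_\theta,\qquad p_\theta=-\dot h\Big(\theta v_\theta-\int_0^\theta v_u\,du\Big),\qquad \int_0^1\|p_\theta\|^2d\theta\le\frac U4 .
\end{equation}
Next, integrate \eqref{eq:ode} over $[s-\theta h,s]$ and apply \eqref{eq:jensen}. Since $\theta V([s-\theta h,s])\le V(J_s)$, inequality \eqref{eq:slow} yields
\[
\theta\nabla f(y_\theta)=-v_\theta+q_\theta,\qquad \|q_\theta\|\le\frac{\sqrt U}4+o_\theta,
\]
where
\[
o_\theta=\frac{\|\zeta(s)\|+\|\zeta(s-\theta h)\|}h+\int_0^1\|b(s-uh)\|\,du .
\]
For any vectors, $\langle q-v,v+p\rangle\le\frac12(\|p\|^2+\|q\|^2-\|v\|^2)$. Apply this to $\theta^2\frac d{ds}f(y_\theta)$, and integrate over $s\in[0,S']$ and $\theta\in(0,1]$:
\[
\frac{f(z(S))-f(z(0))}3+\frac5{16}\mathcal E\le\int_0^1\!\!\int_0^{S'}o_\theta^2\,ds\,d\theta\le C\int_0^S\frac{\|\zeta\|^2}{h^2}+4\int_{-\tau}^{S'}\|b\|^2 .
\]
The last step uses the substitution $s'=s-\theta h(s)$, for which $ds'/ds\ge3/4$ and $h(s')\le5h(s)/4$. As $\|\nabla f\|^2\le2Lf$, the part of the last term outside $[0,S]$ is at most $0.08f(z(0))+0.16f(z(S))$. Hence
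\begin{equation}\label{eq:pre}
f(z(S))+\mathcal E\le C\Gamma+C\int_0^S\|\zeta\|^2h^{-2}.
\end{equation}

\textbf{Step 3: The cost of short windows.} Let $y=2\int_0^1\theta y_\theta\,d\theta$. By Step 2,
\begin{equation}\label{eq:y}
\|\dot y\|\le3\sqrt U,\qquad\|z-y\|\le2h\sqrt U .
\end{equation}
On $I_j$ we have $h\le|I_j|$, and so
\[
V(I_j)\le2|I_j|\int_{I_j}\|\dot y\|^2+\frac2{|I_j|}\int_{I_j}\|z-y\|^2\le26|I_j|\int_{I_j}U .
\]
Since $I_j$ is fast, $|I_j|^{-3}\le C\rho^2\int_{I_j}U$. The definition of $h$, the disjointness of the $I_j$ and \eqref{eq:scales} now give
\[
\int_0^Sh^{-4}\le C\Big(\gamma^4S+L^3+\sum_j|I_j|^{-3}\Big)\le C\rho^2(\eps^2S+\Delta+\mathcal E).
\]
By Cauchy--Schwarz, the integral in \eqref{eq:pre} is at most $C\sqrt{\Gamma(\Gamma+\mathcal E)}$. It follows that $f(z(S))+\mathcal E\le C\Gamma$. Finally, \eqref{eq:y} and $h\le1/\gamma$ imply
\[
\int_\R\|z(s+a)-z(s)\|^2ds\le3a^2\int_\R\|\dot y\|^2+6\int_\R\|z-y\|^2\le C\mathcal E/\gamma^2 .\qedhere
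\]
\end{proof}

\textbf{Parameters.} Let $\Lambda=\log(en)\log(4/\delta)$, and let $c>0$ be a sufficiently small absolute constant. We take
\begin{equation}\label{eq:par}
\begin{gathered}
0<\alpha\le c\min\Big\{\frac1{nL},\ \frac\eps{L\sigma},\ \frac R{\sqrt n\,\sigma},\ \Big(\frac\Delta{n^2L^2\sigma^2\Lambda}\Big)^{1/3}\Big\},\\
T=\Big\lceil\frac\Delta{\eta\eps^2}\Big\rceil,\qquad W=\Big\lceil\frac1{\eta\gamma}\Big\rceil,\qquad 0\le\nu\le\eta\eps,
\end{gathered}
\end{equation}
and run $T+W$ epochs. By \eqref{eq:scales},
\[
W\le T,\qquad \Delta\le T\eta\eps^2\le2\Delta,\qquad 1\le W\eta\gamma\le2,\qquad \eta\eps\le R .
\]
A subscript $t$ marks the quantities of Section 2 in epoch $t$, and $\E_t$ denotes expectation given the history before that epoch. The movement over $m$ epochs is measured by
\[
Q_{t,m}^2=\frac1{mn}\sum_{j=0}^{m-1}\sum_{k=0}^{n-1}\|x_{t+j}^k-x_t\|^2 .
\]

\begin{lemma}[localization property]\label{lem:loc}
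Under Assumption~\ref{as:smooth} and \eqref{eq:par}, with probability at least $1-\delta/4$, we have $\sum_{t<T+W}Y_t\le CT\eps^2$ and
\begin{equation}\label{eq:loc}
\sum_{t<T}\big(\|x_{t+m}-x_t\|^2+Q_{t,m}^2\big)\le CTR^2\qquad\text{for all }1\le m\le W .
\end{equation}
\end{lemma}

\begin{proof}
Let $M\ge1$ be an absolute constant to be fixed in Step 2, and require $c\le1/(5M)$. The constants $C$ in Steps 1 and 2 do not depend on $M$ or $c$. Let $t_*$ be the smaller of $T+W$ and the first $t$ with $f(x_t)-\bar f>M\Delta$. Set $r=\alpha\sqrt{nM}\,\sigma$. By \eqref{eq:growth} and \eqref{eq:par},
\begin{equation}\label{eq:r}
\alpha\sqrt n\,G(x_t)\le r\le\min\{R,\sqrt n\,\eps/L\}\quad(t<t_*),\qquad L^2r^2\Lambda\le\Delta/\eta\le T\eps^2 .
\end{equation}

\textbf{Step 1: The total cost.} Write $x_{t+1}=x_t-\eta(\nabla f(x_t)+e_t)$. By \eqref{eq:D},
\begin{equation}\label{eq:e}
\|e_t\|\le LD_t+\eps\le2\eta L\|\nabla f(x_t)\|+2LN_t+\eps .
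\end{equation}
Smoothness gives $f(x_{t+1})\le f(x_t)-\frac\eta2\|\nabla f(x_t)\|^2+\frac\eta2\|e_t\|^2$. Summing and using $\eta L\le1/5$, we get
\begin{equation}\label{eq:crude}
\sum_{t<t_*}\|\nabla f(x_t)\|^2\le CT\eps^2+CL^2\sum_{t<t_*}N_t^2 .
\end{equation}
Apply Markov's inequality to the martingale $\prod_{j<t}e^{Y_j/\kappa}/\E_je^{Y_j/\kappa}$ stopped at $t_*$. By Corollary~\ref{cor:Y}, with probability at least $1-\delta/4$,
\[
\sum_{t<t_*}Y_t\le CT\eps^2+\frac{Cc^2}n\sum_{t<t_*}\|\nabla f(x_t)\|^2+\kappa\log(4/\delta).
\]
The last term is at most $CT\eps^2$ by \eqref{eq:r}. Insert \eqref{eq:crude} and use $L^2N_t^2/n\le Y_t$. For small $c$ we obtain $\sum_{t<t_*}Y_t\le CT\eps^2$. The rest of the proof takes place on this event.

\textbf{Step 2: Interpolation.} Let $\chi_t=\mathbf 1\{\rho N_t\le L\}$. At time $t\eta+k\alpha$, for $t<t_*$ and $0\le k\le n$, define
\[
\zeta=\chi_t\zeta_t^k,\qquad z=x_t^k+(1-\chi_t)\zeta_t^k+\eta\psi_t^k+\frac kn(\xi_t-\eta\psi_t^n),
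\]
and interpolate linearly. Consecutive epochs agree at their common endpoint, where $z(t\eta)=x_t$ and $\zeta(t\eta)=0$. By \eqref{eq:decomp}, equation \eqref{eq:ode} holds on the $k$th subinterval of epoch $t$ with
\[
b(s)=\nabla f(z(s))-\nabla f(x_t^{k-1})-\psi_t^n+\xi_t/\eta .
\]
By \eqref{eq:D} and \eqref{eq:r}, $\frac1n\sum_k\|x_t^k-x_t^{k-1}\|^2\le C\alpha^2G(x_t)^2\le C\eps^2/L^2$. Consequently,
\[
\frac1\eta\int_{t\eta}^{(t+1)\eta}\big(\|b\|^2+\rho^2\|\zeta\|^4\big)\le C\big(\eps^2+X_t^2+(1-\chi_t)L^2N_t^2+\chi_t\rho^2N_t^4\big)\le C(\eps^2+Y_t).
\]
Lemma~\ref{lem:energy} thus applies with $S=t_*\eta$ and $\Gamma\le C\Delta$. It gives $f(x_{t_*})-\bar f\le C\Delta$. Choosing $M$ at least as large as this constant forces $t_*=T+W$.

\textbf{Step 3: Localization.} Let $d_t$ be the larger of $D_t$ and the maximum of $\|z(s)-x_t\|$ during epoch $t$. Since $\|\psi_t^k\|\le2LD_t$, we have $d_t\le C(N_t+\eta\|\nabla f(x_t)\|+\eta\eps)$. From \eqref{eq:crude} and $\gamma^2N_t^2\le Y_t$ we get $\sum_{t<T+W}d_t^2\le CTR^2$. For $t<T$ and $m\le W$,
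\[
\|x_{t+m}-x_t\|^2\le\frac3\eta\int_{t\eta}^{(t+1)\eta}\|z(s+m\eta)-z(s)\|^2ds+3d_t^2+3d_{t+m}^2 .
\]
By Lemma~\ref{lem:energy}, the sum over $t<T$ is at most $C\Delta/(\eta\gamma^2)+CTR^2\le CTR^2$. The bound for $Q_{t,m}$ follows from $\|x_{t+j}^k-x_t\|\le d_{t+j}+\|x_{t+j}-x_t\|$.
\end{proof}

\begin{theorem}[high probability ergodic complexity guarantee]\label{thm:first}
Let Assumption~\ref{as:smooth} hold, let $R$ be admissible, and choose the parameters as in \eqref{eq:par}, where $\nu=0$ is allowed.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, we have $\frac1T\sum_{t<T}\|\nabla f(\bar x_t)\|\le C\eps$. For the largest allowed $\alpha$, the number of gradient evaluations is at most
\begin{equation}\label{eq:cost}
C\Big(\frac{nL\Delta}{\eps^2}+\frac{L\sigma\Delta}{\eps^3}+\frac{\sqrt n\,\sigma\Delta}{R\eps^2}+\frac{(nL\sigma\Delta)^{2/3}\Lambda^{1/3}}{\eps^2}\Big).
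\end{equation}
\item[(b)] If in addition $\alpha^3n^2L^3\sigma^2\le\eps^2$, then with probability at least $1-\delta$ we have $\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2\le C\eps^2$. This restriction adds at most $C(n\sigma)^{2/3}L\Delta\eps^{-8/3}$ to \eqref{eq:cost}.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Sum \eqref{eq:decomp} over $W$ epochs, and apply \eqref{eq:jensen} to the uniform distribution on their inner iterates. This gives
\[
\|\nabla f(\bar x_t)\|\le\frac{\|x_{t+W}-x_t\|}{W\eta}+\eps+\frac1W\sum_{j<W}X_{t+j}+\gamma Q_{t,W}+\rho Q_{t,W}^2 .
\]
Average over $t<T$. By Lemma~\ref{lem:loc} and Cauchy--Schwarz, the result is at most $C(\eps+\gamma R+\rho R^2)\le C\eps$. The cost is $n(T+W)\le4\Delta/(\alpha\eps^2)$, which gives \eqref{eq:cost}.

(b) Keep $r$, $t_*$ and $e_t$ from the preceding proof, and write $g_t=\nabla f(x_t)$. Define
\[
\hat e_t=\frac1n\sum_{k=0}^{n-1}\big(\nabla f(x_t-\zeta_t^k)-g_t\big).
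\]
Then $\|\hat e_t\|\le LN_t$. By \eqref{eq:decomp} and \eqref{eq:D}, $\|e_t-\hat e_t\|\le2\eta L(\|g_t\|+LN_t)+X_t+\eps$. For $t<t_*$ we have $\E_t\zeta_t^k=0$ and $\E_t\|\zeta_t^k\|^2\le R^2$, so \eqref{eq:jensen} gives $\|\E_t\hat e_t\|\le2\eps$. Smoothness, \eqref{eq:e} and Young's inequality yield, for small $c$,
\begin{align*}
\frac{f(x_{t+1})-f(x_t)}\eta&\le-\|g_t\|^2-\langle g_t,e_t\rangle+\eta L(\|g_t\|^2+\|e_t\|^2)\\
&\le-\tfrac12\|g_t\|^2+\langle g_t,\E_t\hat e_t-\hat e_t\rangle+C(\eps^2+X_t^2+\eta L^3N_t^2).
\end{align*}
By \eqref{eq:conc}, the last inner product is conditionally centered and sub-Gaussian with variance proxy $CL^2r^2\|g_t\|^2$, and $\E_t\exp(N_t^2/(Cr^2))\le2$. Chernoff's bound for the stopped sums shows that, with probability at least $1-\delta/2$,
\[
\sum_{t<t_*}\langle g_t,\E_t\hat e_t-\hat e_t\rangle\le\frac14\sum_{t<t_*}\|g_t\|^2+CL^2r^2\log\frac4\delta,\qquad \sum_{t<t_*}N_t^2\le Cr^2\Big(T+\log\frac4\delta\Big).
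\]
Intersect this with the event of Lemma~\ref{lem:loc}, on which $t_*=T+W$, and sum the descent inequality. The added restriction says that $\eta L^3r^2\le M\eps^2$. Together with \eqref{eq:r}, this gives $\sum_{t<t_*}\|g_t\|^2\le CT\eps^2$. The cost is computed as in (a).
\end{proof}

For $R=\eps/(2L)$, the restriction in (b) already follows from \eqref{eq:par}. By Young's inequality, the last term of \eqref{eq:cost} is at most $(nL\Delta+\sqrt{n\Lambda}\,\sigma^2)\eps^{-2}$. Since $\eps^2\le L\Delta\le\sigma^2$ and $\sqrt\Lambda\le\log(8n/\delta)$, part (b) implies \eqref{eq:YL} up to absolute constants.

In the Lipschitz case, the third term of \eqref{eq:cost} is $\sqrt{n\rho}\,\sigma\Delta\eps^{-5/2}$, and $2\sqrt n\,\eps^{-5/2}\le n\eps^{-2}+\eps^{-3}$. For fixed $L,\rho,\sigma,\Delta$, the cost is therefore
\[
\cO\big(n\eps^{-2}+\eps^{-3}\big)\qquad\text{whenever }\log(1/\delta)=\cO(n/\log n).
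\]

\section{Saddle Point Avoidance and Second-Order Result}

When all components coincide, $\RR$ is gradient descent and can stay at a saddle point forever. We therefore take $\nu>0$. We also extend the curvature condition to the components.

\begin{assumption}\label{as:hess}
Each $f_i$ is twice continuously differentiable and $R\,\omega_{f_i}(R)\le\eps$.
\end{assumption}

Under this assumption, \eqref{eq:hess} holds for every $f_i$. The assumption is satisfied with $R=\sqrt{\eps/\rho}$ when the component Hessians are $\rho$-Lipschitz. We write
\[
\lambda(x)=\max\{0,-\lambda_{\min}(\nabla^2f(x))\},\qquad \ell=\log\frac{e\,d\,n\,TR}{\nu\delta}\ge1 .
\]

\subsection{The Second-Order Result}

Lemma~\ref{lem:loc} shows that the iterates usually move little. We now show that strong negative curvature forces them to move.

We use the following consequence of the matrix Bernstein inequality for sampling without replacement \cite[Theorem 1]{GN}. If symmetric $d\times d$ matrices $M_1,\dots,M_n$ sum to zero and have norm at most $2L$, then for a uniform permutation $\pi$, any $k\le n$ and any $s>0$,
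\begin{equation}\label{eq:GN}
\PP\Big[\Big\|\sum_{p\le k}M_{\pi^p}\Big\|>s\Big]\le2d\exp\Big(-\frac{s^2}{16nL^2}\Big).
\end{equation}

\begin{lemma}[escape property]\label{lem:escape}
Let Assumptions~\ref{as:smooth} and \ref{as:hess} and \eqref{eq:par} hold, with $\nu>0$. There are absolute constants $0<c_1\le1\le C_1$ such that, for $1\le t<T$ and every integer $m\ge1$ with $m\eta\gamma\sqrt\ell\le c_1$,
\[
\PP\Big[\,m\eta\,\lambda(x_{t-1}^n)\ge C_1\ell\ \text{ and }\ Q_{t,m}\le\frac{c_1R}{m\eta\gamma}\Big]\le\frac\delta{2T^2}.
\]
\end{lemma}

\begin{proof}
Put $q=c_1/(m\eta\gamma)$, and note that $m\le W$ and $\sqrt\ell\le q\le T$. Condition on the history up to $y=x_{t-1}^n$, and assume that $\lambda=\lambda(y)$ satisfies $m\eta\lambda\ge C_1\ell$. Let $H_i=\nabla^2f_i(y)$, $H=\nabla^2f(y)$ and $A=I-\alpha H$. Let $v$ be a unit vector with $Hv=-\lambda v$. Then $A^nv=\mu v$, where $\mu=(1+\alpha\lambda)^n=\|A^n\|$ and $e^{\eta\lambda/2}\le\mu\le2$.

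For each epoch write $P^k=\sum_{p\le k}(H_{\pi^p}-H)$. By \eqref{eq:GN}, except with probability $\delta/(4T^2)$, we have $\|P^k\|\le CL\sqrt{n\ell}$ for all $k$ in all of the epochs $t,\dots,t+m-1$. This event does not involve $\xi_{t-1}$. Fix such permutations and all later perturbations. Call a value of $\xi_{t-1}$ \emph{stuck} if it leads to $Q_{t,m}\le qR$.

\textbf{Step 1: Two stuck runs over one epoch.} Take two stuck values whose difference is $av$ with $a>0$. In a given epoch, let $w^k=x^k-\tilde x^k$ be the difference between their inner iterates. By \eqref{eq:hess} for the components,
\[
w^k=\big(I-\alpha H_{\pi^k}-\alpha E^k\big)w^{k-1},\qquad \|E^k\|\le\gamma+\rho\big(\|x^{k-1}-y\|+\|\tilde x^{k-1}-y\|\big).
\]
Smoothness also gives $\|w^k\|\le2\|w^0\|$ and $\|w^k-w^{k-1}\|\le2\alpha L\|w^0\|$. Unrolling the recursion,
\[
w^n=A^nw^0-\alpha\sum_{k=1}^nA^{n-k}(P^k-P^{k-1}+E^k)w^{k-1}.
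\]
Since $P^0=P^n=0$, summation by parts gives
\[
\sum_{k=1}^nA^{n-k}(P^k-P^{k-1})w^{k-1}=\sum_{k=1}^{n-1}A^{n-k-1}\big[(A-I)P^kw^{k-1}+P^k(w^{k-1}-w^k)\big].
\]
The right side has norm at most $Cn\alpha L^2\sqrt{n\ell}\,\|w^0\|$. By \eqref{eq:adm}, $R^2L^2\le\eps\sqrt{L\Delta}\le\eps\sigma$, so \eqref{eq:par} implies $\alpha\sqrt n\,L^2\le\gamma$. Hence
\[
\|w^n-A^nw^0\|\le\beta\|w^0\|,\qquad \beta=C\eta\gamma\sqrt\ell+C\alpha\sum_k\|E^k\| .
\]

\textbf{Step 2: Exponential separation.} Let $\beta_j$ and $w_j$ be the values of $\beta$ and $w^0$ in epoch $t+j$. Both runs are stuck and start within $\nu\le R$ of $y$. Therefore, for small enough $c_1$,
\[
\sum_{j<m}\beta_j\le Cm\eta\gamma(\sqrt\ell+q)\le Cc_1\le1/3 .
\]
The later perturbations cancel in the difference. Induction gives $\|w_j\|\le e^{1/3}\mu^ja$, and then $\|w_j-\mu^jav\|\le\frac13e^{1/3}\mu^ja\le\frac12\mu^ja$. Thus $\|w_{m-1}\|\ge\frac14e^{C_1\ell/2}a$. On the other hand, the definition of $Q_{t,m}$ gives $\|w_{m-1}\|\le2(\sqrt{mn}\,q+1)R$. It follows that
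\[
a\le a_0:=16\sqrt n\,T^{3/2}Re^{-C_1\ell/2}.
\]

\textbf{Step 3: Volume of the stuck set.} Every line parallel to $v$ meets the stuck set in a set of diameter at most $a_0$. The ratio of the volumes of the unit balls in dimensions $d-1$ and $d$ is at most $\sqrt d$. So $\xi_{t-1}$ is stuck with probability at most $a_0\sqrt d/\nu$. This is at most $\delta/(4T^2)$ when $C_1$ is large enough.
\end{proof}

\begin{theorem}[high probability second-order guarantee]\label{thm:second}
Let Assumptions~\ref{as:smooth} and \ref{as:hess} hold for an admissible $R$, and choose the parameters as in \eqref{eq:par} with $\nu>0$. With probability at least $1-\delta$,
\[
\frac1T\sum_{t<T}\|\nabla f(\bar x_t)\|\le C\eps\qquad\text{and}\qquad\frac1T\sum_{t<T}\lambda(\bar x_t)\le C\sqrt{\rho\eps}\,\ell^{3/2}.
\]
For the largest allowed $\alpha$, the number of gradient evaluations is bounded by \eqref{eq:cost}.
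\end{theorem}

\begin{proof}
With probability at least $1-\delta$, the event of Lemma~\ref{lem:loc} holds and none of the at most $T^2$ events in Lemma~\ref{lem:escape} occurs. We work on this event. The gradient bound was derived from Lemma~\ref{lem:loc} in Theorem~\ref{thm:first}(a).

Let $s_0=2C_1\gamma\ell^{3/2}/c_1$. For $s_0\le s\le L$, take $m=\lceil C_1\ell/(\eta s)\rceil\le2C_1\ell/(\eta s)$, so that $m\eta\gamma\sqrt\ell\le c_1$. Every $1\le t<T$ with $\lambda(x_{t-1}^n)\ge s$ then has $Q_{t,m}>c_1R/(m\eta\gamma)$. By \eqref{eq:loc}, there are at most $CT(\gamma\ell/s)^2$ such indices. For $s>L$ there are none. Integrating over $s$,
\[
\frac1T\sum_{t=1}^{T-1}\lambda(x_{t-1}^n)\le s_0+C\gamma^2\ell^2/s_0\le C\gamma\ell^{3/2}.
\]
By \eqref{eq:hess}, $\lambda(\bar x_t)\le\lambda(x_{t-1}^n)+\gamma+\rho(R+Q_{t,W})$, and the added terms average to at most $C\gamma$ by \eqref{eq:loc}. The index $t=0$ contributes at most $L/T\le\eps^2/\Delta\le\gamma$. Finally, $\gamma=\sqrt{\rho\eps}$.
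\end{proof}

By Markov's inequality, at least $90\%$ of the indices $t$ satisfy both bounds individually, with constants $20$ times larger. Suppose that the component Hessians are $\rho$-Lipschitz and $1/\nu$ is polynomial in the other parameters. Reducing $\eps$ by a polylogarithmic factor then gives $\|\nabla f(\bar x_t)\|\le\eps$ and $\nabla^2f(\bar x_t)\succeq-\sqrt{\rho\eps}\,I$ for these indices, after $\tilde\cO(n\eps^{-2}+\eps^{-3})$ evaluations. This answers the question in \cite{YL}.

\subsection{Tightness}

The term $\eps^{-3}$ reflects a bias of order $\alpha$, familiar from work on implicit regularization \cite{Ben}. In the following example, this bias is present for every data order and survives averaging.

\begin{proposition}[lower bound]\label{prop:lower}
Let $n\ge2$ and $0<\eps\le1/4$. There is a problem on $\R^2$ with $L=5$ and $\Delta=1$, for which $\sigma$ and the Lipschitz constants of the component Hessians are at most $C$, with the following property. For any $\alpha\le1/(4nL)$, any $1\le W\le T$, any permutations and any perturbations with $\|\xi_t\|\le\eta\eps$,
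\[
\frac1T\sum_{t<T}\|\nabla f(\bar x_t)\|\le\eps\quad\Longrightarrow\quad nT\ge(n\eps^{-2}+\eps^{-3})/C .
\]
\end{proposition}

\begin{proof}
Let $\lfloor n/2\rfloor$ of the numbers $s_i$ equal $1$, let equally many equal $-1$, and let the remaining one, if any, be $0$. Start at the origin and take
\[
f_i(u,v)=\int_0^u(2+\tanh w)(w+s_i)\,dw-\sin(4\eps v).
\]
Then $f(0)-\bar f=1$ and $f_i\ge-5/2$. The smoothness bounds follow by differentiation. Suppose that the gradient bound holds.

The coordinate $v$ moves by at most $5\eta\eps$ per epoch. If $T\eta\le1/(40\eps^2)$, then $|4\eps v|\le1$ throughout, and $|\partial_vf(\bar x_t)|\ge4\eps\cos1>\eps$ for every $t$. Hence $T\eta>1/(40\eps^2)$.

An inner step replaces $u$ by a convex combination of $u$ and $-s_i$, with weight between $\alpha$ and $3\alpha$ on $-s_i$. So the distance from $u$ to $[-1,1]$ shrinks by a factor $(1-\alpha)^n\le1-\eta/2$ during an epoch, and the perturbation adds at most $\eta\eps$. This distance never exceeds $2\eps$, and thus $|u|\le2$. The inner steps of an epoch move $u$ by at most $9\eta<1/2$. Consequently, at least $\lfloor n/2\rfloor\ge n/3$ steps in each epoch have $|u+s_i|\ge1/2$.

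Let $\varphi(u)=\int_0^u(2+\tanh w)^{-1}dw$. On $[-2,2]$ we have $0<\varphi'\le1$ and $\varphi''\le-24c_2$ for an absolute $c_2>0$. An inner step therefore changes $\varphi(u)$ by at most $-\alpha(u+s_i)-12c_2\alpha^2(u+s_i)^2$. Summing over epoch $t$ and using $\sum_is_i=0$,
\[
\frac1n\sum_{k=0}^{n-1}u_t^k\le-c_2\alpha+\eps+\frac{\varphi(u_t)-\varphi(u_{t+1})}\eta .
\]
Average over the window and over $t<T$. The last term telescopes, so the first coordinates of the $\bar x_t$ have mean at most $-c_2\alpha+\eps+4/(T\eta)\le-c_2\alpha+41\eps$. Since $|\partial_uf|\ge|u|$, we must have $c_2\alpha\le42\eps$. Therefore
\[
nT=\frac{T\eta}\alpha\ge\frac1{40\eps^2}\max\Big\{20n,\frac{c_2}{42\eps}\Big\}.\qedhere
\]
\end{proof}

\textbf{Assumption~\ref{as:hess} cannot be dropped.} Let $n=2$, $d=1$ and $f_{1,2}'(x)=-x/100\pm(1+|x|)$ on $[-1,1]$. Extend these derivatives by a common smooth cutoff, so that Assumption~\ref{as:smooth} holds and $f''$ is Lipschitz. If the component with sign $s$ comes first, the two inner iterates of an epoch started at $x$ near the origin satisfy
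\[
x^{2}-x=\alpha(x+x^{1})/100+\alpha s(|x^{1}|-|x|).
\]
For $\alpha\le1/100$ and $|x|\le3\alpha$, this increment has size at most $1.2\alpha^2$. If also $|x|\ge2\alpha$, it points toward the origin and has size at least $0.9\alpha^2$. Thus $[-3\alpha,3\alpha]$ is invariant whenever $\nu\le\alpha^2/2$. Started at the origin, the method has $\lambda(\bar x_t)=1/100$ for all $t$, although the bound of Theorem~\ref{thm:second} with $\nu=\alpha^2/2$ and $\alpha\asymp\eps$ would tend to zero.

\section{Conclusion and Discussions}

We proved a high probability bound for $\RR$ that implies the bound of Yu and Li and improves with the regularity of $\nabla^2f$. With Lipschitz component Hessians and a tiny perturbation, $\RR$ finds approximate second-order stationary points in $\cO(n\eps^{-2}+\eps^{-3})$ gradient evaluations.

The polynomial gain over \eqref{eq:YL} requires some continuity of $\nabla^2f$ and occurs for $1\ll n\ll\eps^{-2}$. The lower bound covers local averages and constant steps $\alpha\le1/(4nL)$, and says nothing about larger steps or other algorithms. Our parameters also depend on $R$, $\Delta$ and $\sigma$. A rule that selects the step size and the window from the observed trajectory would be a useful next step.

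\end{document}
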